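# A short proof and a correction of the convergence rates for boundary-corrected B-spline density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained derivation of the integrated squared bias and variance of the $n$th derivative of the Masri–Redner density estimator, under their smoothness assumptions, on semi-infinite and bounded intervals. Their variance formula is proved as stated. Their bias formula is not always true, and we prove it under a necessary and sufficient condition. With sample size $N$ and knot spacing $h$, the condition holds for $n=0,1$ whenever $Nh^{n+1}$ is bounded away from zero, but it can fail for every $n\ge2$. In the same range of $N$ and $h$, a change of normalization makes both formulas valid for all $n$.

*Keywords:* Boundary correction; Density derivatives; Integrated squared error; B-splines

*AMS Subject Classifications:* 62G07, 41A15

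## 1. Introduction

A B-spline density estimate compresses a sample into a short list of coefficients, which makes it attractive when the sample is large. Such estimates were studied by Ciesielski [1] and by Gehringer and Redner [2], and Redner [3] found the asymptotic error of the estimate and its derivatives on the real line. Blu and Unser [4] gave an exact Fourier expression for the error of shift-invariant density estimates. The subject is surveyed in ref. [5].

An endpoint increases the bias. Masri and Redner [6] proposed a correction and stated expansions for the integrated squared bias and variance of the corrected estimator. Their argument, the only one we know, builds on the interior analysis of ref. [3]. It also uses mixed moments of the coefficients up to order four, and a long Laplace transform calculation of the mean mass added by the correction.

None of these is needed here. The correction makes the estimator act on polynomials as if there were no boundary, so one Taylor expansion gives the bias. The mean added mass is the integral of that bias. The normalizing term is a product of a scalar with small variance and a function with a deterministic bound, so second moments suffice for the variance.

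Several ingredients have precedents. Applying Poisson summation to B-splines goes back to Schoenberg [7], and the identity behind Lemma 1 is a one-dimensional case of a formula of Vergne [8]. A similar Bernoulli term occurs for projections [9]. The mass error of a beta kernel estimator is found by integrating its bias in ref. [10, Appendix B]. We prove what we use of these ideas.

The calculation also reveals a boundary term that is missing from ref. [6]. Because of it, **the bias theorem of that paper is false in its stated generality**. Our expansion holds under exactly the assumptions of ref. [6], and it yields their formula in every case in which that formula is true.

Section 2 defines the estimator, and sections 3 and 4 state the results. Four lemmas in section 5 lead to the proofs in sections 6 and 7, and section 8 locates the error in ref. [6]. The appendices treat the existence of the correction, the counterexamples and the modified estimator.

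## 2. The estimator and its boundary correction

Let $m\ge2$, and let $M$ be the uniform B-spline of order $m$, that is, the density of a sum of $m$ independent uniform variables on $[0,1]$. It is $C^{m-2}$ and symmetric about $m/2$, and its integer translates sum to 1. With $\nabla g(x)=g(x)-g(x-1)$, integrating $m$ times gives

$$M*g^{(m)}=\nabla^m g. \tag{1}$$

Let $I=[0,\infty)$, $B_i(x)=M(x/h+m-i)$ and $b_i=\int_I B_i$. The endpoint truncates $B_1,\dots,B_{m-1}$. For each of these, the correction is a function $W_i=\sum_{j=i}^{i+m-1}c_{i,j+1-i}B_j$ satisfying

$$\frac1{b_i}\int_I p\,(B_i+W_i)=\frac1h\int_{\mathbb R}p\,B_i\qquad\text{for all polynomials $p$ of degree less than $m$.} \tag{2}$$

For all other $i$, put $W_i=0$. Taking $p(x)=x^k/k!$ gives the system (1) of ref. [6]. The following fact makes the definition meaningful and is proved in Appendix A.

**THEOREM 1** *Equation (2) has exactly one solution $(c_{i,j})$, and this solution does not depend on $h$.*

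For $x,y\in I$, and summing over the indices with $b_i>0$, set

$$P(x,y)=\sum_i\frac{B_i(x)B_i(y)}{b_i},\qquad Q(x,y)=P(x,y)+\sum_i\frac{B_i(x)W_i(y)}{b_i},\qquad w=\sum_iW_i .$$

We write $Pg(x)=\int_IP(x,y)g(y)\,dy$, and similarly for $Q$. Note that

$$\int_IP(x,y)\,dx=1,\qquad \int_IQ(x,y)\,dx=1+w(y). \tag{3}$$

Given independent observations $X_1,\dots,X_N$ with density $f$ on $I$, define

$$\hat f_N=\frac1N\sum_{k=1}^NP(\cdot,X_k),\qquad \hat f_N^*=\frac1N\sum_{k=1}^NQ(\cdot,X_k),\qquad \bar\alpha=\frac1N\sum_{k=1}^Nw(X_k).$$

The Masri–Redner estimator is

$$\hat f_C=\hat f_N^*-\bar\alpha\hat f_N .$$

By (3), it has integral 1.

## 3. Assumptions and main results

Our standing assumptions are those of ref. [6].

**ASSUMPTION 1** *The integers $m$ and $n$ satisfy $0\le n\le m-2$.*

**ASSUMPTION 2** *The density $f$ lies in $C^{n+2}(I)$, the derivative $f^{(n+2)}$ is absolutely continuous, and $f,f',\dots,f^{(n+3)}$ belong to $L_1(I)\cap L_2(I)$.*

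In particular, $f,\dots,f^{(n+2)}$ are bounded and tend to zero at infinity. The norm of $L_2(I)$ is written $\|\cdot\|$. All estimates refer to $h\to0$, with constants independent of $h$ and $N$.

Let $\kappa=f'(0)$, let $\delta$ denote the Kronecker symbol, and put

$$A=\Big(\frac m{12}\Big)^2\big\|f^{(n+2)}+\kappa f^{(n)}\big\|^2+\frac{\delta_{m,n+2}}{720}\big\|f^{(n+2)}\big\|^2,\qquad \varepsilon=h^5+\frac{h^2}{Nh^n}.$$

The formula asserted in Theorem 2 of ref. [6] is

$$\big\|E\hat f_C^{(n)}-f^{(n)}\big\|^2=Ah^4+O(\varepsilon). \tag{4}$$

To describe the missing term, let $\mu=E\bar\alpha$ and $\theta=1-1/N$, and define

$$G=\theta\mu\,(Pf-Qf)+\frac1NP(wf),\qquad \Lambda=\|G^{(n)}\|.$$

The spline $G$ is nonrandom and is supported within $(3m-2)h$ of the boundary.

**THEOREM 2** *For all $N\ge1$,*

$$\big\|E\hat f_C^{(n)}-f^{(n)}\big\|^2=Ah^4+\Lambda^2+O\Big(h^5+\frac{h^4}N+h^{5/2}\Lambda\Big). \tag{5}$$

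*Consequently, (4) holds if and only if $\Lambda^2=O(\varepsilon)$.*

**COROLLARY 1** *Let $Nh^{n+1}$ be bounded away from zero. Then (4) holds for $n=0$ and $n=1$. It also holds for $n\ge2$ if $f^{(k)}$ vanishes on the boundary of $I$ for $1\le k\le n/2$.*

**THEOREM 3** *For all $N\ge1$,*

$$\int_I\operatorname{Var}\hat f_C^{(n)}(x)\,dx=\frac{D_{m,n}}{Nh^{2n+1}}+O\Big(\frac{\sqrt h}{Nh^{2n+1}}\Big), \tag{6}$$

*where*

$$D_{m,n}=\sum_{j\in\mathbb Z}\int_{\mathbb R} M(t)M(t-j)\,dt\int_{\mathbb R} M^{(n)}(t)M^{(n)}(t-j)\,dt .$$

For example, $D_{2,0}=1/2$, $D_{3,0}=571/1440$ and $D_{3,1}=29/72$, in agreement with table B4 of ref. [6].

## 4. Auxiliary results

A bounded interval may be translated to $I=[0,\ell]$. As in ref. [6], take $\ell/h$ to be an integer, and correct the last $m-1$ basis functions by the mirror images of $W_1,\dots,W_{m-1}$. Equation (2) then holds at both ends. Put $\kappa=f'(0)-f'(\ell)$ and leave all other definitions unchanged.

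**THEOREM 4** *Theorems 2 and 3 and Corollary 1 hold on $[0,\ell]$.*

The next two results apply to both kinds of interval and are proved in Appendix B. The first shows that neither restriction in Corollary 1 can simply be dropped.

**THEOREM 5** *Formula (4) is false in each of the following cases.*

(i) *$n\ge2$, $\kappa\ne0$ and $Nh^{2n+1}\to\infty$. Here the integrated squared bias has exact order $h^{7-2n}$.*

(ii) *$n\le1$, $f(0)>0$ and $Nh^{n+1}\to0$.*

Thus $f(x)=e^{-x}$ on $[0,\infty)$, with $m=4$ and $n=2$, has integrated squared bias of order $h^3$ when $Nh^5\to\infty$. A different normalization removes this defect.

**THEOREM 6** *Fix a smooth density $\phi$ with compact support in $I$. The estimator $\tilde f=(1-\bar\alpha)\hat f_N^*+\bar\alpha^2\phi$ has integral 1 and satisfies (6). If $Nh^{n+1}$ is bounded away from zero, it also satisfies (4), with no boundary condition on $f$.*

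## 5. Preliminary lemmas

We treat both kinds of interval together, so Theorem 4 needs no separate proof. Let $J$ be the set of points of $I$ at distance at most $3mh$ from the boundary. The kernel for the whole line is

$$K(x,y)=\frac1h\sum_{i\in\mathbb Z}B_i(x)B_i(y),\qquad Kg(x)=\int_{\mathbb R}K(x,y)g(y)\,dy .$$

Since $B_i$ is supported on $[(i-m)h,ih]$, the definitions give three facts.

(a) $P$ and $Q$ vanish for $|x-y|>2mh$, and their $k$th derivatives in $x$ are uniformly $O(h^{-k-1})$ for $k\le n$.

(b) For $x\in I\setminus J$, the function $K(x,\cdot)=K(\cdot,x)$ is supported in $I$, where it equals both $Q(x,\cdot)$ and $Q(\cdot,x)$.

(c) $Qp=Kp$ on $I$ for every polynomial $p$ of degree less than $m$, by (2).

**LEMMA 1** *For $0\le k\le m-2$ there is a continuous 1-periodic function $\beta_k$, with mean $m/12$ and mean square $(m/12)^2+\delta_{m,k+2}/720$, such that*

$$(Kp-p)^{(k)}(x)=h^2\beta_k(x/h)\,p^{(k+2)}$$

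*for every polynomial $p$ of degree at most $k+2$.*

*Proof* By scaling, take $h=1$. Put $q(s)=\int p(s+v)M(v)\,dv$ and $\chi_r(s)=e^{2\pi\mathrm irs}$. Poisson summation gives

$$Kp(x)=\sum_{j\in\mathbb Z}q(j)M(x-j)=\sum_{r\in\mathbb Z}\big(M*(q\chi_r)\big)(x).$$

For $r\ne0$ we have $q\chi_r=(\rho\chi_r)^{(m)}$, where $\rho=(d/ds+2\pi\mathrm ir)^{-m}q$ is a polynomial of degree at most $m$. By (1) and periodicity, the $r$th term is

$$\chi_r\nabla^m\rho=\frac{p^{(m)}\chi_r}{(2\pi\mathrm ir)^m}.$$

These terms are absolutely summable. This justifies the summation formula, because $s\mapsto q(s)M(x-s)$ is continuous with compact support.

The term $r=0$ is $Ep(x+Z)$, where $Z$ is the difference of two independent variables with density $M$. Since $Z$ has mean 0 and variance $m/6$, the $k$th derivative of this term is $p^{(k)}+(m/12)p^{(k+2)}$. The other terms vanish unless $m=k+2$. The identity therefore holds with

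$$\beta_k=\frac m{12}-\delta_{m,k+2}\sum_{r\ne0}\frac{\chi_r}{(2\pi r)^2}.$$

Parseval's identity and $\sum_{r\ne0}(2\pi r)^{-4}=1/720$ give the mean square. ■

**LEMMA 2** *Let $0\le k\le n$ and $e_k=(Qf-f)^{(k)}$. Then $e_k=O(h^2)$ uniformly on $I$, and*

$$e_k(x)=h^2\beta_k(x/h)f^{(k+2)}(x)+O(h^3)$$

*in the norms of both $L_1(I\setminus J)$ and $L_2(I\setminus J)$. In particular, $\|e_k\|=O(h^2)$.*

*Proof* Fix $x$, and let $p$ be a Taylor polynomial of $f$ at $x$ of degree $k+1$ or $k+2$. By (a),

$$\big|e_k(x)-(Qp-p)^{(k)}(x)\big|=\big|(Q(f-p))^{(k)}(x)\big|\le Ch^{-k}\sup_{y\in I,\ |y-x|\le2mh}|f(y)-p(y)|.$$

With degree $k+1$, the right side is $O(h^2)$, and $(Qp-p)^{(k)}=0$ by (c) and Lemma 1. This proves the uniform bound.

With degree $k+2$ and $x\notin J$, fact (b) and Lemma 1 give $(Qp-p)^{(k)}(x)=h^2\beta_k(x/h)f^{(k+2)}(x)$. By the integral form of the Taylor remainder, the right side is at most

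$$Ch^2\int_{x-2mh}^{x+2mh}|f^{(k+3)}(y)|\,dy .$$

This function of $x$ has $L_1$ and $L_2$ norms $O(h^3)$ by Young's convolution inequality. ■

**LEMMA 3** *Let $\psi$ be bounded and 1-periodic with mean $\bar\psi$, and let $g$ be absolutely continuous with $g,g'\in L_1(I)$. Then*

$$\int_{I\setminus J}\psi(x/h)g(x)\,dx=\bar\psi\int_Ig+O(h).$$

*Proof* Since $g$ is bounded, restoring $J$ changes the left side by $O(h)$. The function $\psi(x/h)-\bar\psi$ has a primitive that is uniformly $O(h)$. Integrate by parts. ■

**LEMMA 4** $\displaystyle\mu=-\frac m{12}\kappa h^2+O(h^3)$.

*Proof* By (3), Lemma 2 with $k=0$, and Lemma 3,

$$\mu=\int_I(Qf-f)=\frac m{12}h^2\int_If''+O(h^3),$$

and $\int_If''=-\kappa$. ■

## 6. Integrated squared bias

*Proof of Theorem 2* Separating the diagonal terms in the double sum $\bar\alpha\hat f_N$ gives

$$E(\bar\alpha\hat f_N)=\theta\mu Pf+\frac1NP(wf)=\theta\mu Qf+G.$$

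Hence

$$E\hat f_C^{(n)}-f^{(n)}=u-G^{(n)},\qquad\text{where}\quad u=e_n-\theta\mu\,(f^{(n)}+e_n).$$

By Lemmas 2 and 4, $u=O(h^2)$ uniformly, so $\int_Ju^2=O(h^5)$. The same lemmas give, in $L_2(I\setminus J)$,

$$u=h^2\Big(\beta_n(\cdot/h)f^{(n+2)}+\frac m{12}\kappa f^{(n)}\Big)+O\Big(h^3+\frac{h^2}N\Big).$$

Square the leading term and apply Lemma 3 to each of the three products. This is permitted because $f^{(n)},\dots,f^{(n+3)}\in L_2(I)$. Inserting the mean and mean square of $\beta_n$, we obtain

$$\|u\|^2=Ah^4+O(h^5+h^4/N).$$

Since $G$ vanishes outside $J$, the Cauchy–Schwarz inequality gives $\int_IuG^{(n)}=O(h^{5/2}\Lambda)$. This proves (5).

Finally, $Ch^{5/2}\Lambda\le\Lambda^2/2+C^2h^5/2$. The integrated squared bias minus $Ah^4$ therefore lies between $\Lambda^2/2-O(\varepsilon)$ and $3\Lambda^2/2+O(\varepsilon)$, which proves the equivalence. ■

*Proof of Corollary 1* Suppose that $1\le s\le n+1$ and that $f^{(k)}$ vanishes on the boundary for $1\le k<s$. For $s=1$ this is no restriction. Taking $p=1$ in (2) gives $\int_IW_i=0$, so Taylor's theorem at the endpoint gives $\int_IW_if=O(h^{s+1})$. It follows that $\mu=O(h^{s+1})$ and $(Pf-Qf)^{(n)}=O(h^{s-n})$. Also $(P(wf))^{(n)}=O(h^{-n})$ by (a). As $J$ has length $O(h)$,

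$$\Lambda^2=O\big(h^{4s+3-2n}+h^{1-2n}/N^2\big). \tag{7}$$

For $s=\lfloor n/2\rfloor+1$, the first term is $O(h^5)$. The second is at most $\varepsilon/(Nh^{n+1})$. Thus $\Lambda^2=O(\varepsilon)$. ■

## 7. Integrated variance

*Proof of Theorem 3* For a random function $Y$, write $V(Y)=E\|Y-EY\|^2$. Then $\sqrt V$ is a seminorm and $V(Y)\le E\|Y\|^2$. By (a), uniformly in $y$,

$$\|\partial_x^nP(\cdot,y)\|^2+\|\partial_x^nQ(\cdot,y)\|^2=O(h^{-2n-1}). \tag{8}$$

For $y\notin J$, fact (b) gives $\|\partial_x^nQ(\cdot,y)\|^2=h^{-2n-1}\psi(y/h)$, where

$$\psi(t)=\int_{\mathbb R}\Big(\sum_{j\in\mathbb Z}M(t-j)M^{(n)}(s-j)\Big)^2ds .$$

This function is bounded and 1-periodic, and expanding the square shows that its mean is $D_{m,n}$. Moreover, $\|(Qf)^{(n)}\|=O(1)$ by Lemma 2. Independence, (8) and Lemma 3 now give

$$V(\hat f_N^{*(n)})=\frac1N\Big(\int_I\|\partial_x^nQ(\cdot,y)\|^2f(y)\,dy-\|(Qf)^{(n)}\|^2\Big)=\frac{D_{m,n}+O(h)}{Nh^{2n+1}}. \tag{9}$$

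Next let $Y=\hat f_N^{(n)}$. By (8), $\|Y\|^2\le Ch^{-2n-1}$ for every sample, and $V(Y)\le Ch^{-2n-1}/N$. Since $w$ is bounded and vanishes outside $J$, we have $\operatorname{Var}\bar\alpha=O(h/N)$. Writing $\bar\alpha Y=(\bar\alpha-\mu)Y+\mu Y$, we find

$$V(\bar\alpha Y)\le2Ch^{-2n-1}\operatorname{Var}\bar\alpha+2\mu^2V(Y)=O\Big(\frac h{Nh^{2n+1}}\Big). \tag{10}$$

The triangle inequality for $\sqrt V$, applied to (9) and (10), gives (6). ■

## 8. Discussion

The term $\Lambda^2$ is large for higher derivatives because $\hat f_C$ is normalized with the uncorrected estimate $\hat f_N$. Lemma 3 of ref. [6] asserts that $\|E\hat f_N^{(n)}\|^2=\|f^{(n)}\|^2+O(h)$. However, when $\kappa\neq0$, the function $Qf-Pf$ carries mass of order $h^2$ on a set of length $O(h)$. By inequality (B1) below, its $n$th derivative has norm at least $ch^{3/2-n}$ for some $c>0$. Since $\|(Qf)^{(n)}\|$ is bounded, $\|E\hat f_N^{(n)}\|$ is unbounded for $n\ge2$.

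This also affects consistency. Suppose that $h\to0$ and $Nh^{2n+1}\to\infty$. Theorems 2 and 3, together with (7) for $s=1$, show that the mean integrated squared error of $\hat f_C^{(n)}$ tends to zero for $n\le3$. For $n\ge4$ and $\kappa\ne0$ it tends to infinity, by Theorem 5. Under the same conditions on $h$ and $N$, the estimator of Theorem 6 is consistent for every $n\le m-2$.

## Appendix A

### Existence of the correction

*Proof of Theorem 1* Scaling removes $h$ from (2), so take $h=1$. For each $i$ the system is square. It therefore suffices to show that a polynomial $p$ of degree less than $m$ is zero if $\int_0^\infty pB_j=0$ for $i\le j\le i+m-1$. We use the classical method of counting zeros by Rolle's theorem.

Let $F$ vanish on $(-\infty,0]$ and equal the $m$-fold integral of $p$ from 0 on $[0,\infty)$. Then $F\in C^{m-1}(\mathbb R)$. Since $B_j(x)=M(j-x)$, equation (1) turns the hypothesis into $\nabla^mF(j)=0$ for $i\le j\le i+m-1$. Hence $F$ agrees with a polynomial $R$ of degree less than $m$ at the $2m$ integers $i-m,\dots,i+m-1$.

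Suppose that $R\ne0$ and has degree $d$. By Rolle's theorem, $(F-R)^{(d)}$ has at least $2m-d$ distinct zeros. But it is a nonzero constant on $(-\infty,0]$, and on $[0,\infty)$ it is a polynomial of degree at most $2m-1-d$ that is nonzero at 0. This is impossible, so $R=0$.

On $[0,\infty)$, the polynomial $F$ now has degree at most $2m-1$, a zero of order at least $m$ at 0, and zeros at $1,\dots,m$. Thus $F=0$ and $p=0$. ■

## Appendix B

### Counterexamples and the modified estimator

If $g\in C^n(I)$ vanishes outside $J$, then integrating $n$ times from the inner end of each component of $J$ and applying the Cauchy–Schwarz inequality gives

$$\int_I|g|\le Ch^{n+1/2}\|g^{(n)}\|. \tag{B1}$$

Below, $c$ denotes a positive constant.

*Proof of Theorem 5* (i) By (3), $\int_IG=-\theta\mu^2+\mu/N$. Since $\kappa\ne0$ and $Nh^3\to\infty$, Lemma 4 shows that this has exact order $h^4$. Thus (B1) gives $\Lambda^2\ge ch^{7-2n}$, and (7) with $s=1$ gives the matching upper bound. As $h^{7-2n}\ge h^3$ and $\varepsilon=O(h^5)$, both assertions follow from (5).

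(ii) On $[0,3mh]$, the functions $w$ and $Pw$ are fixed functions of $x/h$, independent of $f$. Lemma 4, applied to any density with $\kappa\neq0$, shows that $w\ne0$. Since $w$ lies in the span of the $B_i$,

$$\int_Iw\,Pw=\sum_i\frac1{b_i}\Big(\int_IwB_i\Big)^2>0 .$$

Hence $Pw$ is not identically zero on $[0,3mh]$, using symmetry when $I$ is bounded. On that interval $P(wf)=f(0)Pw+O(h)$, so $\int_I|P(wf)|\ge ch$.

By the estimates preceding (7), the first term of $G$ has $L_1$ norm $O(h^4)=o(h/N)$. Inequality (B1) now gives $\Lambda^2\ge ch^3/(Nh^{n+1})^2$. Since $\varepsilon=h^5+h^3/(Nh^{n+1})$, we have $\Lambda^2/\varepsilon\to\infty$, and Theorem 2 applies. ■

*Proof of Theorem 6* By (3), the integral of $\tilde f$ is $(1-\bar\alpha)(1+\bar\alpha)+\bar\alpha^2=1$.

The estimator $(1-\bar\alpha)\hat f_N^*$ is obtained from $\hat f_C$ by replacing $P$ with $Q$ in the normalizing term. The proofs of Theorems 2 and 3 apply to it unchanged, with $G=Q(wf)/N$. It therefore satisfies (6). When $Nh^{n+1}$ is bounded away from zero it also satisfies (4), because now $\Lambda^2=O(h^{1-2n}/N^2)=O(\varepsilon)$.

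It remains to add $\bar\alpha^2\phi$. Put $\eta=E\bar\alpha^2=O(h^4+h/N)$. The integrated squared bias changes by

$$O\big(\eta(h^2+\sqrt\varepsilon)+\eta^2\big)=O(\varepsilon).$$

Since $\bar\alpha$ is bounded, $\operatorname{Var}(\bar\alpha^2)\le E(\bar\alpha^2-\mu^2)^2\le C\operatorname{Var}\bar\alpha=O(h/N)$. The added term thus obeys the bound in (10), and (6) is preserved. ■
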